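# Differential approximation of MAX SAT with bounded occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a polylogarithmic factor, how far the differential ratio $\Theta(1/m)$ of Escoffier and Paschos for unweighted MAX SAT can be improved when every variable occurs in at most $B$ clauses. For every large constant $B$, no polynomial algorithm achieves a ratio better than $O(\log B/B)$, unless **NP** ⊆ **BPP**. For every constant $B$, a deterministic polynomial algorithm achieves $\Omega(1/(B\log^7B))$, whatever the sizes of the clauses. For clauses of fixed size $k\geq4$, the best ratio of a randomized polynomial algorithm is $\Theta(1/\sqrt B)$, under the same hypothesis.

## 1 Introduction and preliminaries

This paper concerns satisfiability problems in which each variable is used a bounded number of times. We study them under the *differential ratio*, which locates the value of a solution between the worst and the best values of the instance.

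Given $m$ clauses on $n$ variables, MAX SAT (resp., MIN SAT) asks for an assignment satisfying as many (resp., as few) clauses as possible. In MAX $k$SAT and MAX E$k$SAT, clauses have size at most $k$ and exactly $k$, respectively. The suffix "-$B$" means that every variable occurs in at most $B$ clauses. Clauses are unweighted, and the literals of a clause $C$ involve distinct variables, whose set is denoted by $V(C)$. Our algorithms allow repeated clauses; our hard instances have none.

Let $u(x)$ be the number of clauses falsified by an assignment $x$, let $\bar u$ be its average over all assignments, and put $R=\max u-\min u$. For MAX SAT, the differential ratio of $x$ is
$$\delta(x)=\frac{\max u-u(x)}{R},$$
with $\delta(x)=1$ if $R=0$. For a randomized algorithm we take the expected ratio. As in [7], `DSAT` denotes the method of conditional expectations, which returns an $x$ with $u(x)\leq\bar u$.

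These problems were studied in the differential paradigm by Bazgan and Paschos [3], and then by Escoffier and Paschos [7]. The latter obtain the ratios $4.34/(m+4.34)$ for MAX SAT and $2^k/(m+2^k)$ for MAX E$k$SAT. They also show that, unless **P** = **NP**, MAX SAT is outside **DAPX**, the class of problems with a constant differential ratio.

Better ratios are available for short clauses. Binary constraints admit a constant ratio [6]. For fixed $k$, methods designed to beat a random assignment give ratios of order $1/\sqrt m$ [10], $1/B$ [8] and $1/\sqrt B$ [2]. Their guarantees decay exponentially with $k$, so they do not place MAX SAT-$B$ in **DAPX**.

| | Approximation ratios | Inapproximability bounds |
|---|---|---|
| MAX SAT-$B$ | $\Omega(1/(B\log^7B))$ | $O(\log B/B)$ |
| MAX (E)$k$SAT-$B$, fixed $k\geq4$ | $\Omega(1/\sqrt B)$, randomized, after [2] | $O(1/\sqrt B)$ |

Table 1: Main results. Here $B$ is a large constant, and the last column assumes **NP** ⊄ **BPP**.

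Table 1 shows that $m$ can be replaced by $B$ in the ratio of [7] for MAX SAT, up to logarithmic factors, and that the exponent of $B$ cannot be improved. A factor of order $\log^8B$ remains between the two bounds. No such improvement is possible for MIN SAT, which is already hard with two occurrences.

The closest earlier negative results concern independent set in graphs of degree $d$. Following Trevisan [16] and Chan [5], Bhangale and Khot [4] proved the bound $O(\log^2d/d)$, which is optimal up to $\log\log d$ factors [1]. Through Section 2, it yields $O(\log^2B/B)$ for MAX SAT-$B$. Our construction gains a further logarithm by using variables of many different frequencies.

## 2 Affine reductions and bounded occurrences

Suppose that the value of an assignment is an affine function of some quantity $F\geq0$, with larger $F$ being better. As in Proposition 2 of [7], a solution of differential ratio $\delta$ then satisfies
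$$F\geq\delta\max F+(1-\delta)\min F\geq\delta\max F.\tag{1}$$
Hence a gap for $\max F$ gives a differential inapproximability bound. Up to a factor 2, this also covers randomized algorithms: if the expected ratio is $\delta$, a run has ratio at least $\delta/2$ with probability at least $\delta/2$.

We first recall, with its occurrence bound, a known reduction.

**Proposition 1.** *([3, 13, 17]) Unless* **P** = **NP**, *MIN SAT-2 has no differential ratio $m^{\epsilon-1}$, for any $\epsilon>0$.*

**Proof.** Given a graph without isolated vertices, create a variable for each edge and a clause for each vertex. Put each variable, with opposite signs, in the clauses of its two endpoints. The falsified clauses always form an independent set, and all the clauses of any independent set can be falsified together. Apply (1) and the **NP**-hardness of approximating independent set on $m$ vertices within $m^{\epsilon-1}$ [17]. ∎

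One can also pass affinely from maximizing true conjunctions to MAX SAT, but this increases the number of occurrences.

**Lemma 1.** *To a conjunction $\ell_1\wedge\dots\wedge\ell_h$, associate the clauses*
$$\bar\ell_1\vee\dots\vee\bar\ell_{j-1}\vee\ell_j,\qquad j=1,\dots,h.$$
*An assignment falsifies none of them if the conjunction is true, and exactly one otherwise. The variable of $\ell_j$ occurs $h-j+1$ times.*

**Proof.** The $j$th clause is false exactly when $\ell_j$ is the first false literal. ∎

Section 3 rests on the fact that a cost of this order is unavoidable. Section 4 exploits the low cost of the last literals.

## 3 Positive results

### 3.1 The effect of random flips

Given probabilities $q=(q_i)$, let $x^q$ be obtained from $x$ by flipping each variable $i$ independently with probability $q_i$. The next lemma is the source of the difference between MAX SAT and MIN SAT.

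**Lemma 2.** *For every instance of MAX SAT-$B$ and every assignment $x$:*

1. *at most $4BR$ variables increase $u$ when flipped alone;*
2. *if the $q_i$ take at most $J$ nonzero values, then $E\,u(x^q)\leq u(x)+R/8+8JB\sum_iq_i^2$.*

**Proof.** Fix a set $H$ of variables. Let $g(p)$ be the expectation of $u$ when each variable of $H$ is flipped with probability $p$. A clause $C$ contributes either $0$ or $h(p)=p^a(1-p)^b$, where $a+b=|V(C)\cap H|$. If $\min(a,b)\leq1$, then $h''\geq-2ab\geq-2(a+b)$. Otherwise,
$$h''=p^{a-2}(1-p)^{b-2}\left[(a(1-p)-bp)^2-a(1-p)^2-bp^2\right]\geq-(a+b).$$
Summing over the clauses shows that
$$g(p)+B|H|p^2\ \text{ is convex on }[0,1].\tag{2}$$

For item 1, let $H$ consist of the variables in question. By integrality, $g'(0)\geq|H|$. So (2) gives $R\geq g(p)-g(0)\geq|H|(p-Bp^2)$. Take $p=1/(2B)$.

For item 2, treat the classes of equal probability successively, conditioning on the earlier flips. Consider a class $H$ of probability $p$. If $8Jp\leq1$, convexity at the points $0$, $p$ and $8Jp$ gives
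$$g(p)-g(0)\leq R/(8J)+8JB|H|p^2.$$
If $8Jp>1$, the same bound follows from $g(p)-g(0)\leq B|H|p$. Add these bounds. ∎

We next deal with cancellations between clauses. Fix an assignment $y$, and let $z_i\in\{0,1\}$ indicate that variable $i$ differs from $y_i$. Let $A_C$ be the set of variables whose literals in $C$ are satisfied by $y$. The *expansion of $u$ at $y$* is
$$u=\sum_C\ \prod_{i\in A_C}z_i\prod_{i\in V(C)\setminus A_C}(1-z_i)=\sum_Sc_S\prod_{i\in S}z_i.\tag{3}$$
If $c_S\neq0$, then $A_C\subseteq S\subseteq V(C)$ for some clause $C$.

Call a set $V$ of variables *active at $y$* if $u$ is not constant on the assignments agreeing with $y$ outside $V$. Equivalently, $c_S\neq0$ for some nonempty $S\subseteq V$. Let $w(C)$ be the probability that $V(C)$ is active at a uniformly random assignment.

**Lemma 3.** *For every $x$, if all $q_i\leq1/2$, then*
$$|E\,u(x^q)-\bar u|\leq\sum_Cw(C)\prod_{i\in V(C)}(1-q_i).$$

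**Proof.** Draw $y$ uniformly, and put each $i$ in a set $U$ independently with probability $2q_i$. Generate $x^q$ by taking $y$ on $U$ and $x$ elsewhere. Let $z$ indicate where $x^q$ differs from $y$.

If $S\neq\emptyset$ and $c_S\neq0$, every clause contributing to $c_S$ has an active variable set. Expanding these clauses in (3) and taking absolute values gives
$$|u(x^q)-u(y)|\leq\sum_{C:\ V(C)\text{ active at }y}\ \prod_{i\in A_C}z_i\prod_{i\in V(C)\setminus A_C}(1+z_i).$$
Whether $V(C)$ is active depends only on $y$ outside $V(C)$. This event and the factors of the product are therefore mutually independent.

If $i\in U$, its factor is equally likely to be $0$ or $1$. If $i\notin U$ and $x$ falsifies its literal, the factor is $1$. In the remaining case it is equally likely to be $0$ or $2$. Its mean is thus $1-q_i$, and the lemma follows. ∎

### 3.2 Clauses of arbitrary size

**Proposition 2.** *There is an absolute constant $c>0$ such that, for every fixed $B\geq2$, MAX SAT-$B$ is approximable in deterministic polynomial time within differential ratio $c/(B\log^7B)$.*

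We may assume that $B$ exceeds a large absolute constant. We use two auxiliary lemmas, proved in Appendices A and B.

**Lemma 4.** *At an additive loss of $4/B^2$ in the ratio, one may assume that all clauses have size at most $B^4$ and that $m\leq B^{11}R$.*

**Lemma 5.** *Given a family of nonempty sets of variables, one can find in polynomial time $t$ pairwise disjoint members and weights $\lambda_i\geq0$ such that $\sum_i\lambda_i^2\leq t$ and $\sum_{i\in V}\lambda_i\geq1$ for every member $V$.*

Put $r=\lceil320\ln B\rceil$, so that $e^{-r/8}\leq B^{-40}$. Call a clause $C$ *typical* for $y$ if the following holds for every $1\leq j\leq r$ and every union $W$ of the variable sets of at most $j$ clauses: if $|V(C)\setminus W|>jr$, then $y$ satisfies at least a quarter of the literals of $C$ outside $W$.

At most $B^5$ clauses meet $C$. By Hoeffding's inequality, $C$ is atypical for a random $y$ with probability at most
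$$\sum_{j\geq1}(B^5+1)^je^{-jr/8}\leq B^{-34}.$$
The algorithm is as follows.

1. By conditional expectations, find a $y$ with at most $B^{-34}m$ atypical clauses. Let $H_0$ be the set of their variables. Then $|H_0|\leq B^{-19}R$.
2. List all *moves*. A move is a set $V(Q)\cup T$ that is active at $y$ and disjoint from $H_0$, where $Q$ is a clause and $T$ consists of at most $r$ variables of one clause meeting $Q$.
3. Apply Lemma 5 to the moves, obtaining $t$ disjoint moves and weights $\lambda$.
4. Combine these moves as in Lemma 7 below. Return the better of the resulting assignment and that of `DSAT`.

For fixed $B$, typicality and activity depend on boundedly many variables, so these steps take polynomial time.

**Lemma 6.** $\bar u-\min u\leq R/4+20Br^3t$.

**Proof.** Let $H=H_0\cup\{i:\lambda_i\geq1/(2r)\}$. Then
$$|H|\leq B^{-19}R+4r^2t.$$
Fix the variables of $H$ as in $y$, and let $u_H$ be the resulting function. It differs from $u$ by at most $B|H|$ everywhere, and its range is at most $R$.

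For $i\notin H$ with $\lambda_i\geq1/(4B^4)$, let $q_i$ be $r\lambda_i$ rounded down to a power of two. Set the other $q_i$ to zero. Then $q_i\leq1/2$, there are at most $r$ nonzero values, and $\sum q_i^2\leq r^2t$.

We bound the sum in Lemma 3 for the restricted formula. The clauses that met $H$ contribute at most $B|H|$. For a clause $Q$ disjoint from $H$, there are two cases.

*Some move $V(Q)\cup T$ is disjoint from $H$.* The $\lambda$-weight of $T$ is at most $1/2$, so that of $V(Q)$ is at least $1/2$. Variables with $\lambda_i<1/(4B^4)$ account for at most $1/4$ of this weight. Hence $\sum_{i\in V(Q)}q_i\geq r/8$, and $Q$ contributes at most $B^{-40}$.

*There is no such move.* In the expansion (3) at $y$, consider any $S$ with $c_S\neq0$ that meets $V(Q)$ and avoids $H$. Choose $C$ with $A_C\subseteq S\subseteq V(C)$. We have $|S\setminus V(Q)|>r$, since otherwise $V(Q)\cup S$ would be a move. The clause $C$ contains a variable outside $H_0$, so it is typical. Therefore $|A_C\setminus V(Q)|\geq r/4$.

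For $V(Q)$ to be active for $u_H$ at an assignment $y'$, this assignment must differ from $y$ on all of $S\setminus V(Q)$ for some such $S$. It then differs from $y$ on all of the corresponding set $A_C\setminus V(Q)$. There are at most $B^5$ choices of $C$. Thus, in the restricted formula, $w(Q)\leq B^52^{-r/4}\leq B^{-40}$.

Now let $x$ minimize $u$. Lemmas 3 and 2 give
$$\bar u_H\leq E\,u_H(x^q)+B|H|+B^{-40}m\leq u_H(x)+R/8+8Br^3t+B|H|+B^{-29}R.$$
Returning from $u_H$ to $u$ costs another $2B|H|$. The bound on $|H|$ completes the proof. ∎

The next step adapts the use of Markov's inequality for block sensitivity by Nisan and Szegedy [15]. A related interplay between sensitive blocks and fractional hitting sets, for sparse polynomials, appears in [11].

**Lemma 7.** *From $t$ disjoint moves one can compute an $x$ with $\max u-u(x)\geq t/(200r^4)$.*

**Proof.** In each move, choose a subset $S_j$ whose flipping changes $u(y)$. Keep at least $t/2$ of these sets for which the changes have the same sign. Starting from $y$, flip each retained set independently with probability $p$, and let $g(p)$ be the expected value of $u$. By integrality, $|g'(0)|\geq t/2$.

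A clause $C$ meeting a retained set is typical. It contributes either $0$ or $p^a(1-p)^b$, where falsifying $C$ requires $a$ of the sets to be flipped and $b$ others not to be. The sum of $a+b$ over all these clauses is at most $2B^5t$.

Suppose the contribution is nonzero and $a\leq r$. Let $W$ be the union of the parts $V(Q)$ of the $a$ required moves. Every literal of $C$ satisfied by $y$ must be flipped. Those outside $W$ lie in the parts $T$ of these moves, so there are at most $r^2$ of them. Typicality, with $j=r$, gives $|V(C)\setminus W|\leq4r^2$. The other moves avoid $W$, so $b\leq4r^2$.

Consequently $g=g_0+g_1$, where $g_0$ has degree at most $5r^2$ and $g_1$ collects the terms with $a>r$. We have $g_1'(0)=0$, and $0\leq g_1\leq2B^5t\,2^{-r}$ on $[0,1/2]$. On this interval, Markov's polynomial inequality gives
$$t/2\leq|g_0'(0)|\leq2(5r^2)^2(\max g_0-\min g_0).$$
So $g_0$ varies by at least $t/(100r^4)$. Since $|g'|\leq2B^5t$ and $B$ is large, a grid of step $B^{-6}$ contains a point $p$ with
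$$g(p)\leq\max_{[0,1/2]}g-t/(200r^4)\leq\max u-t/(200r^4).$$
Take the best grid point and fix the flips by conditional expectations. ∎

**Proof of Proposition 2.** If $\bar u-\min u\leq R/2$, then `DSAT` has ratio at least $1/2$. Otherwise Lemma 6 gives $t\geq R/(80Br^3)$, and Lemma 7 gives ratio at least $1/(16000Br^7)$. For large $B$, the loss in Lemma 4 is at most half of this. ∎

**Corollary 1.** *MAX SAT-$B$ belongs to* **DAPX** *for every fixed $B$. Unless* **P** = **NP**, *there is no polynomial affine reduction from MIN SAT-2 to it.*

### 3.3 Clauses of fixed size

The argument of Barak et al. [2] gives the following differential statement. We include its proof in Appendix C.

**Proposition 3.** *For every fixed $k$, there is $c_k>0$ such that MAX $k$SAT-$B$ has a randomized polynomial algorithm of differential ratio $c_k/\sqrt B$.*

## 4 Inapproximability

Chan [5] proved the following for every $K=2^j-1\geq3$ and $\eta>0$. Given constraints on $K$ distinct Boolean variables, each accepting $K+1$ assignments, it is **NP**-hard to distinguish an optimal satisfied fraction of at least $1-\eta$ from one of at most $(K+1)2^{-K}+\eta$. Taking $\eta=2^{-K}$ and listing the accepting assignments gives the form we need.

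**Proposition 4.** *([5]) For fixed $K=2^j-1\geq3$, given conjunctions of size $K$, it is* **NP**-*hard to distinguish:*

- *yes-instances, where some assignment satisfies a fraction at least $1/(2K)$ of them;*
- *no-instances, where every assignment satisfies a fraction at most $2^{1-K}$.*

We reduce occurrences by taking random copies of the variables, following Trevisan [16]. The new feature is the use of $\Theta(\log B)$ levels of copies, each creating comparably many conflicts between conjunctions. The frequently used copies are placed last in Lemma 1. All the levels then fit within the same occurrence bound.

**Lemma 8.** *If $h$ red and $h$ blue balls are thrown independently and uniformly into $\nu$ bins, the probability that no bin gets both colors is at most $2\exp(-h\min(1,h/\nu)/10)$.*

**Proof.** If $h\geq\nu$, a union bound over the colorings of the bins gives $2^\nu4^{-h}\leq2^{-h}$.

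Let $h<\nu$. While fewer than $h/10$ bins are occupied, a red ball falls in an occupied bin with probability at most $1/10$. So the red balls occupy fewer than $h/10$ bins with probability at most $2^h10^{-0.9h}\leq e^{-h}$. Otherwise, the blue balls avoid them with probability at most $e^{-h^2/(10\nu)}$. ∎

**Proposition 5.** *There is an absolute constant $c'$ such that, for every sufficiently large fixed $B$, MAX SAT-$B$ has no polynomial algorithm, even randomized, of differential ratio $c'\log B/B$, unless* **NP** ⊆ **BPP**.

**Proof.** Put $d=\lfloor B/4\rfloor$, $J=\lfloor\frac14\log_2d\rfloor$ and $\gamma=128000$. Choose $K=2^j-1$ between $4\log_2d$ and $8\log_2d+1$.

Take an instance of Proposition 4 and repeat each conjunction $d^3$ times. Let $N$ be the resulting number of conjunctions, and let $N_i$ be the number containing variable $i$. Then $\sum N_i=KN$, each $N_i$ is a positive multiple of $d^3$, and there are at most $KN/d^3$ variables.

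*Construction.* For each variable $i$ and each *level* $s=0,\dots,J-1$, create
$$\nu_{i,s}=K4^sN_i/d$$
copies of $i$. In each conjunction, replace each literal on $i$ by $2^s$ literals of every level $s$. These have the original sign, and their variables are independent uniform copies of $i$ at that level. A given copy of level $s$ is drawn
$$\mu_s=d/(K2^s)\geq\sqrt d$$
times on average.

Discard a conjunction if it contains a copy twice, or if it contains a copy of some level $s$ that was drawn more than $2\mu_s$ times. By a union bound and Chernoff's inequality, this has probability at most $J/d^2+K2^Je^{-\sqrt d/4}=o(1/K)$. Thus, with probability at least $0.9$, at most $N/(4K)$ conjunctions are discarded.

Order the literals of each remaining conjunction by decreasing level, prepend a fresh variable, and apply Lemma 1. The fresh variables make all the clauses distinct, and each occurs at most $K2^J\leq B$ times. Each draw of level $s$ causes fewer than $K2^{s+1}$ occurrences. So every copy occurs at most
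$$2\mu_s\cdot K2^{s+1}=4d\leq B$$
times. The number of satisfied clauses is a constant plus $F$, the number of true remaining conjunctions.

*Yes-instances.* Give each copy the value of its original variable, and set the fresh variables to true. With probability at least $0.9$, this gives $F\geq N/(4K)$.

*No-instances.* Before the random choices, fix a set $I$ of $\gamma N/d$ conjunctions. Let $a_i$ be the smaller of the numbers of positive and negative occurrences of variable $i$ in $I$. We claim that
$$\sum_ia_i\geq K|I|/20.\tag{4}$$
Suppose not, and give each variable its majority value in $I$. At least half of the members of $I$ then have at most $K/10$ false literals. Flipping every variable with probability $1/10$ makes each of these members true with probability at least
$$0.1^{K/10}\,0.9^{9K/10}\geq2^{-K/2}.$$
Proposition 4 would give $(\gamma/2d)\,2^{-K/2}\leq2^{1-K}$, which contradicts $2^{K/2}\geq d^2$. This proves (4).

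Call $i$ *heavy* if $a_i\geq\gamma N_i/(40d)$. The other variables contribute at most $K|I|/40$ to (4), so the heavy ones contribute at least $K|I|/40$.

For a heavy $i$ and a level $s$, the members of $I$ draw at least $h=2^sa_i$ copies with each sign, among $\nu=\nu_{i,s}$. We have $h/\nu\geq\gamma/(40K2^s)$, and this last quantity is at most $1$ for large $d$. Hence
$$h\min(1,h/\nu)\geq\gamma a_i/(40K).$$
If all members of $I$ can be true together, then they draw no copy with both signs. The draws for different pairs $(i,s)$ are independent, and there are at most $JKN/d^3\leq|I|$ such pairs. By Lemma 8, this event has probability at most
$$2^{|I|}\exp(-\gamma J|I|/16000)=2^{|I|}e^{-8J|I|}\leq(2/d^2)^{|I|}.$$
There are at most $(ed/\gamma)^{|I|}$ choices of $I$. So, with probability at least $1-1/d$, we have $\max F<\gamma N/d$.

The quotient between the two cases is at most $4\gamma K/d=O(\log B/B)$, and (1) concludes the proof. ∎

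For clauses of fixed size, the ratio of Proposition 3 is optimal up to a constant. The proof is in Appendix D.

**Proposition 6.** *For every fixed $k\geq4$, there is $c'_k$ such that, for every sufficiently large fixed $B$, MAX E$k$SAT-$B$ has no polynomial algorithm, even randomized, of differential ratio $c'_k/\sqrt B$, unless* **NP** ⊆ **BPP**.

**Corollary 2.** *Assume* **NP** ⊄ **BPP**. *As the constant $B$ grows, the best differential ratio of a randomized polynomial algorithm is $B^{-1+o(1)}$ for MAX SAT-$B$, and $\Theta(B^{-1/2})$ for MAX (E)$k$SAT-$B$ with fixed $k\geq4$.*

## A Proof of Lemma 4

Call a clause *long* if its size exceeds $B^4$. Any $j$ long clauses involve at least $jB^3$ variables. By Hall's theorem, we can allocate to each long clause $B^3$ of its variables, with no variable allocated twice.

Let $u'$ and $R'$ refer to the formula without its long clauses, and let $x$ have ratio $\delta$ for that formula. Initially all long clauses are unmarked. As long as possible, choose an unmarked long clause and a variable allocated to it which either satisfies it already or can be flipped without increasing $u'$. Flip the variable if necessary, and mark the clause. Marked clauses remain satisfied.

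At the end, flipping any variable allocated to an unmarked clause increases $u'$. By Lemma 2, at most $\epsilon R'$ clauses are unmarked, where $\epsilon=4/B^2$. The final assignment $x'$ therefore satisfies $u(x')\leq u'(x)+\epsilon R'$. Since $u\geq u'$,
$$\max u-u(x')\geq(\delta-\epsilon)R',\qquad u(x')-\min u\leq(1-\delta+\epsilon)R'.$$
So $x'$ has ratio at least $\delta-\epsilon$. If $R'=0$, it is optimal.

Now suppose that there are no long clauses. Fix arbitrarily the variables on which $u$ does not depend, and simplify the formula, deleting constant clauses. Dependence on a variable can be tested on its *neighborhood*, the set of at most $B^5$ variables in the clauses containing it.

Among the $n$ remaining variables, greedily choose at least $n/B^{10}$ with disjoint neighborhoods. Each neighborhood has an assignment at which flipping the chosen variable increases $u$ by at least $1$. These increases add, so $R\geq n/B^{10}$. Hence $m\leq Bn\leq B^{11}R$. ∎

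## B Proof of Lemma 5

For an empty family, take $t=0$ and $\lambda=0$. Otherwise, use convex quadratic programming [12] to find a distribution $\pi$ on the family that minimizes the Euclidean norm of $\mu=\sum_V\pi_V\mathbf 1_V$. Optimality gives $\langle\mu,\mathbf 1_V\rangle\geq\|\mu\|^2$ for every member $V$. So $\lambda=\mu/\|\mu\|^2$ gives every member weight at least $1$.

Two independent samples $V,V'$ from $\pi$ intersect with probability at most $E|V\cap V'|=\|\mu\|^2$. We apply the shifting argument of Motzkin and Straus [14]. If two distinct intersecting members have positive mass, the intersection probability is an affine function of the mass transferred between them. We can thus move all their mass to one of them without increasing it.

Repeating this leaves $t$ disjoint members, for which the intersection probability is at least $1/t$. Hence $\|\lambda\|^2=1/\|\mu\|^2\leq t$. ∎

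## C Proof of Proposition 3

Use values $\pm1$ and write $u-\bar u=\sum_{S\neq\emptyset}f_S\prod_{i\in S}x_i$. Then $\sum|f_S|\geq R/2$. Choose a uniformly random set $W$ of variables and a uniformly random assignment $y$ outside $W$. For $i\in W$, put
$$G_i(y)=\sum_{S\cap W=\{i\}}f_S\prod_{j\in S\setminus\{i\}}y_j.$$
This polynomial has degree at most $k$ and at most $2^kB$ terms. Bonami's inequality $\|G_i\|_4\leq3^{k/2}\|G_i\|_2$ and Hölder's inequality give $E_y|G_i|\geq3^{-k}\|G_i\|_2$. Each $S$ with $f_S\neq0$ meets $W$ exactly once with probability at least $2^{-k}$. By the Cauchy–Schwarz inequality,
$$E\sum_{i\in W}|G_i|\geq6^{-k}(2^kB)^{-1/2}R/2.$$

Set the variables $i\in W$ independently, with means $s\cdot\operatorname{sign}G_i(y)$. The expected value of $u$ is a polynomial in $s$ of degree at most $k$, whose derivative at $0$ is $\sum|G_i|$. By interpolation, its largest and smallest values at $k+1$ equally spaced points of $[-1,1]$ differ by $\Omega_k(\sum|G_i|)$. The largest is at most $\max u$, so using the point with the smallest value gives the claimed ratio. ∎

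## D Proof of Proposition 6

Put $D=\lfloor\sqrt{B/2^{k+1}}\rfloor$ and $\eta=1/(12D)$. Consider $M$ equations $x_ix_jx_l=\sigma$, each on three distinct $\pm1$ variables. By [9], it is **NP**-hard to distinguish an optimal satisfied fraction of at least $1-\eta$ from one of at most $1/2+\eta$. We combine random copies with the squaring device familiar from the refutation of 3XOR instances.

Let $(i,j,l,\sigma)$ be a uniformly random equation with its variables randomly ordered, and let $\pi$ be the distribution of $l$. Define
$$P(x)=E[\sigma x_ix_jx_l],\qquad\beta_l(x)=E[\sigma x_ix_j\mid l].$$
In a no-instance, $|P|\leq2\eta$ on $[-1,1]^n$, since $P$ is odd and multilinear. We also have
$$6E[\sigma x_ix_jx'_l]=P(x+x')-P(x-x')-2P(x').$$
Taking $x'_l=\operatorname{sign}\beta_l(x)$ gives, for all $x\in[-1,1]^n$,
$$E_{l\sim\pi}\,\beta_l(x)^2\leq E_{l\sim\pi}|\beta_l(x)|\leq6\eta.\tag{5}$$

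*Construction.* Let $N=3MD^5$. For each variable $l$, create $N\pi_l\geq D^5$ copies and $N\pi_l$ *groups*. Each group $g$ of $l$ draws $D$ independent triples $(i,j,\sigma)$ conditioned on $l$. For each triple, it draws uniform copies $i',j'$ of $i,j$. Let $Y_g$ be the sum of the $D$ terms $\sigma x_{i'}x_{j'}$. Each copy is drawn $2D$ times on average.

Discard a group if it repeats a copy, shares two copies with another group, or contains a copy drawn more than $4D$ times. A draw equals any given copy with conditional probability at most $D^{-5}$. Together with Chernoff's inequality, this bounds the probability of discarding a group by
$$(2D^2+8D^4)D^{-5}+2De^{-2D/3},$$
which is at most $1/100$ for large $D$.

Let $F=\sum Y_g^2\geq0$, summed over the remaining groups. It is a constant plus twice a sum of signed monomials of degree four. Replace each signed monomial by the eight clauses excluding the assignments that make it $-1$. Pad each clause with $k-4$ fresh variables, using all sign patterns. The clauses are distinct, and each variable occurs at most $2^{k-4}\cdot8\cdot4D^2\leq B$ times. The number of satisfied clauses is a constant plus $F/4$.

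*Yes-instances.* Give each copy the value of its original variable. A group that draws only satisfied equations has $Y_g^2=D^2$. The expected number of other groups is at most $\eta DN=N/12$. By Hoeffding's and Markov's inequalities, with probability at least $0.9$ there are at most $N/4$ of these and at most $N/4$ discarded groups. Then $\max F\geq D^2N/2$.

*No-instances.* Fix an assignment of the copies, and let $x_i$ be the average value of the copies of $i$. For a group $g$ of $l$, put $\xi_g=Y_g-D\beta_l(x)$. The $\xi_g$ are independent, and Hoeffding's lemma gives $Ee^{a\xi_g}\leq e^{a^2D/2}$. Averaging over a centered Gaussian $a$ of variance $1/(2D)$ yields $Ee^{\xi_g^2/(4D)}\leq\sqrt2$. Therefore
$$\Pr\Big[\sum_g\xi_g^2\geq8DN\Big]\leq(\sqrt2e^{-2})^N.$$
Take a union bound over the $2^N$ assignments. By (5), with probability at least $1-2^{-N}$ all of them satisfy
$$F\leq16DN+12\eta D^2N=17DN.$$

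The quotient between the two cases is at most $34/D=O_k(1/\sqrt B)$, and (1) concludes the proof. ∎
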